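# An Elementary Proof of Consistent DAG Learning in Heavy-tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TopHeat algorithm of Zhou, Kang, Zhong and Wang learns a linear directed acyclic graph (DAG) with heavy-tailed errors. Their main theorem states that it returns the true graph with probability tending to one. We give a short proof that uses no limit distribution. The layers are recovered by comparing two nested sets of observations, and the edges by a ball-packing argument. The result is a finite-sample exponential bound. We also show that one of the original assumptions holds only for graphs without edges. Our proof does not need that assumption, and it covers every fixed model whose errors have densities. For growing graphs it requires a condition on the nearest-neighbor bias, and an example shows that this condition cannot be omitted.

**Key words and phrases:** Causal tail coefficient, concentration inequality, conditional independence, nearest neighbors, topological layers.

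## 1 Introduction

In a linear causal model with heavy-tailed errors, an extreme value of a variable propagates to all its descendants. Gnecco et al. (2021) measured this effect by the causal tail coefficient and used it to estimate a causal order. Zhou et al. (2027), hereafter ZKZW, estimate the whole graph. Their algorithm finds the topological layers from this coefficient, and then selects edges with the statistic of Azadkia and Chatterjee (2021). Their main result, Theorem 4, is that $P(\widehat{\mathcal G}=\mathcal G)\to1$.

The only proof of this theorem that we know is the original one. It passes through a Gaussian limit theorem, built on weighted approximations of tail empirical processes (Cai et al., 2015). It also uses several lemmas of Azadkia and Chatterjee (2021) and a convergence rate for a variance estimator.

The two steps have been studied separately in fixed dimension. Gnecco et al. (2021) prove consistency of the empirical coefficient under a von Mises condition, again by tail empirical processes. Bücher and Krali (2026) prove its asymptotic normality at rate $\sqrt k$ and construct confidence graphs for the ancestral relation. They also point out that the limit stated by ZKZW contains a divergent integral. For the edge statistic, Azadkia, Chen and Han (2025) and Gao, Han and Li (2026) study the nearest-neighbor bias and its correction.

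Exact recovery only requires each statistic to fall on the correct side of its threshold. We verify this from four textbook facts, listed in Section S1. No limit distribution or second-order condition is needed, and the variance estimator only has to lie between two constants. No result of the papers above is used as an ingredient.

Several ideas are borrowed. The single-large-error computation and the union bound over pairs come from Gnecco et al. (2021). Combining bounded in-degree with bounded differences follows Azadkia and Chatterjee (2021). The approximation argument for the bias is that of Stone (1977), and the packing bounds are classical (Biau and Devroye, 2015).

Section 2 defines the model and the algorithm, and Section 3 states the results. Sections S1–S5 contain the whole consistency proof, and Section S6 contains the example. The algorithm and hypotheses of ZKZW are taken from their supplement, which contains their proofs; their main text was not available to us.

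## 2 Definitions

### 2.1 Heavy-tailed DAG and topological layers

Let $\mathcal G$ be a DAG on $\mathcal V=\{1,\dots,p\}$, with $p\ge2$. Write $\mathrm{pa}_m$ for the parents of $m$, and $\mathrm{An}_m$ for its ancestors together with $m$ itself. The model is
$$X_m=\sum_{j\in\mathrm{pa}_m}\beta_{mj}X_j+\varepsilon_m=\sum_{l\in\mathrm{An}_m}\pi_{ml}\varepsilon_l,\qquad P(\varepsilon_l>x)\sim c_l\,h(x)x^{-\theta}\quad(x\to\infty). \tag{2.1}$$
The errors are independent, $h$ is slowly varying, and $\beta_{mj},c_l,\theta>0$, so that $\pi_{ml}>0$. The distribution function $F_j$ of $X_j$ is continuous, and $U_j=F_j(X_j)$. The data are $n$ independent rows $(X_{i1},\dots,X_{ip})$, with empirical distribution functions $\widehat F_j$.

The layer $\mathcal A_t$, $0\le t<T$, consists of the nodes whose longest path from a root has length $t$. Put $\mathcal L=(\mathcal A_0,\dots,\mathcal A_{T-1})$ and $\mathcal S_t=\mathcal A_0\cup\dots\cup\mathcal A_{t-1}$. Then $\mathcal A_t$ is the set of nodes outside $\mathcal S_t$ that have no proper ancestor outside $\mathcal S_t$.

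### 2.2 The TopHeat algorithm

**Step 1 (layers).** For $j\ne m$ and $1\le k<n$, let
$$\Gamma_{jm}(s)=E(U_m\mid U_j>1-s),\qquad \Gamma_{jm}=\lim_{s\downarrow0}\Gamma_{jm}(s),\qquad \widehat\Gamma_{jm}=\frac1k\sum_{i\in I_j}\widehat F_m(X_{im}),$$
where $I_j$ indexes the $k$ largest values in column $j$. Among the nodes not yet assigned, $m$ is placed in $\widehat{\mathcal A}_t$ if $\widehat\Gamma_{jm}<1-\epsilon_t$ for every other unassigned $j$.

**Step 2 (edges).** For a node $m$ and a set $S$, let $G_S(y\mid w)=P(X_m\le y\mid X_S=w)$. Let $N(i)$ index the Euclidean nearest neighbor of $W_i=X_{i,S}$ among the other rows. Define
$$D_m(S)=E\int G_S(y\mid X_S)\{1-G_S(y\mid X_S)\}\,dF_m(y),\qquad \widehat D_m(S)=\frac1n\sum_{i=1}^n\{\widehat F_m(X_{im})-\widehat F_m(X_{N(i),m})\}_+ .$$
For $m\in\mathcal A_t$ and $j\in S=\mathcal S_t$, put $S'=S\setminus\{j\}$. The Azadkia–Chatterjee coefficient and its estimator are
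$$Q_{mj}=1-D_m(S)/D_m(S'),\qquad \widehat Q_{mj}=1-\widehat D_m(S)/\widehat D_m(S').$$
If $|\mathcal S_t|=1$, an independent standard normal coordinate is added to both $S$ and $S'$, as in ZKZW. Using the estimated layers and a level $\alpha$, the algorithm reports $j\to m$ when
$$|\widehat Q_{mj}|>\lambda\widehat\sigma^2,\qquad \lambda=\frac{\Phi^{-1}(1-\alpha/2)}{\sqrt n},\qquad \widehat\sigma^2=\frac45+\frac25(\widehat q_S+\widehat q_{S'})+\frac45(\widehat o_S+\widehat o_{S'}).$$
Here $n\widehat q_S$ counts the $i$ with $N(N(i))=i$, and $n\widehat o_S$ counts the ordered pairs $i\ne i'$ with $N(i)=N(i')$.

Call $(m,S)$ *relevant* if $\widehat D_m(S)$ is computed when Step 2 is run on the true layers. With $d=\max\{2,|\mathcal S_{T-1}|\}$, there are at most $p(d+1)$ relevant pairs, and each has $|S|\le d$.

## 3 Theoretical Guarantees

We begin at the population level. Part (a) below is due to Gnecco et al. (2021), and is proved here for completeness.

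**Theorem 1.** *(a) For $j\ne m$, $\Gamma_{jm}=1$ if $j\in\mathrm{An}_m$, and $1/2\le\Gamma_{jm}<1$ otherwise.*

*(b) $D_m(S)>0$ for every relevant pair, and $Q_{mj}=0$ if $j\notin\mathrm{pa}_m$. If the errors have densities, then $Q_{mj}>0$ for $j\in\mathrm{pa}_m$.*

Let $\eta\in(0,1/2]$ satisfy $\Gamma_{jm}\le1-\eta$ whenever $j\notin\mathrm{An}_m$. As in ZKZW, we take $\epsilon_t=\eta/2$. Let $\phi$ be the smallest $Q_{mj}$ over edges, and $\zeta$ the smallest $D_m(S)$ over relevant pairs. The biases of the two steps are
$$a_n=\max_{j\ne m}|\Gamma_{jm}(k/n)-\Gamma_{jm}|,\qquad b_n=\max_{(m,S)\text{ relevant}}|E\widetilde D_m(S)-D_m(S)|,$$
where $\widetilde D_m$ is $\widehat D_m$ with $F_m$ in place of $\widehat F_m$. If there are no edges, set $\phi=\zeta=1$ and $b_n=0$.

**Theorem 2.** *If $a_n\le\eta/8$, then $P(\widehat{\mathcal L}\ne\mathcal L)\le6p^2e^{-k\eta^2/192}$.*

The next result controls the edge statistic.

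**Proposition 1.** *(a) For every relevant pair and every $\delta>0$,*
$$P\big(|\widehat D_m(S)-E\widetilde D_m(S)|\ge3\delta\big)\le4\exp\{-n\delta^2/(8\cdot9^d)\}.$$

*(b) In every fixed model, $b_n\to0$.*

*(c) Suppose that, for some $K,\kappa>0$ and $\nu\ge0$, all relevant pairs satisfy $P(\|X_S\|>r)\le Kr^{-\kappa}$ for $r\ge1$, and*
$$|G_S(y\mid w)-G_S(y\mid w')|\le K(1+\|w\|^\nu+\|w'\|^\nu)\|w-w'\|\quad\text{for all }y,w,w'. \tag{3.1}$$
*Then $b_n\le Cn^{-\kappa/\{d(\kappa+\nu+1)\}}$, where $C$ depends only on $K$ and $\nu$.*

Condition (3.1) is the local Lipschitz condition of Azadkia and Chatterjee (2021). We use it only to obtain a rate. The two steps combine into a bound that holds for all $n$, $p$ and $d$.

**Theorem 3.** *If $a_n\le\eta/8$ and $20b_n/\zeta\le\lambda\le3^{-d-1}\phi$, then*
$$P(\widehat{\mathcal G}\ne\mathcal G)\le6p^2\exp\Big(-\frac{k\eta^2}{192}\Big)+4p(d+1)\exp\Big(-\frac{n\zeta^2\lambda^2}{3200\cdot9^d}\Big).$$

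ZKZW state consistency under their Assumptions 1–5, with $k$ of order $n^\gamma$ for some $0<\gamma<1$, and $n=\Omega(T^{2/(2-\gamma)}p^{4/(2-\gamma)})$. Their Assumption 1 includes the requirement
$$\Gamma_{jm}(s)-\Gamma_{jm}=O(s^{(1-\tau_3)/2})\quad(s\downarrow0)\quad\text{for some }\tau_3<-1; \tag{3.2}$$
see their Theorem S2 and equation (S4.19). Their theorem is case (c) of our main result.

**Theorem 4.** *In each of the following cases, $P(\widehat{\mathcal G}=\mathcal G)\to1$.*

*(a) The model may vary with $n$, $d$ is bounded, $\eta$ and $\zeta$ stay away from zero, and $a_n\to0$. The level is given by $\lambda=3^{-d-1}\phi_n$, where*
$$0<\phi_n\le\phi,\qquad b_n=o(\phi_n),\qquad \log p=o(\min\{k,n\phi_n^2\}).$$

*(b) The model is fixed and $\phi>0$, as holds whenever the errors have densities. Also $k\to\infty$, $k/n\to0$, and $\lambda\to0$ slowly enough that $b_n+n^{-1/2}=o(\lambda)$. Such levels always exist, and they satisfy $\alpha\to0$.*

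*(c) The hypotheses of ZKZW hold, and the level is arbitrary.*

Case (c) is degenerate, because (3.2) turns out to exclude every edge. The substance of the theorem therefore lies in (a) and (b), which do not use (3.2).

The standing conditions in (a) are also used in the original argument. That argument treats the gap $\eta$ and the lower bound on the denominator as constants, and it needs far more than $a_n\to0$. Its signal is $\phi_n\asymp n^{-c}$, with $(1-\xi)/2<c<1/2$ and $\xi\le2/|\mathcal S_t|$, which forces $|\mathcal S_t|<2/(1-2c)$. Its $\lambda$ is also a constant multiple of $\phi_n$.

Case (a) replaces $p=O(n^{(2-\gamma)/4})$ by a condition on $\log p$. For example, take a hub graph with one common error density and one common coefficient. None of $a_n,b_n,\eta,\zeta,\phi$ depends on $p\ge3$, so $k/n\to0$ and $\log p=o(k)$ suffice.

The one additional condition in (a) is $b_n=o(\phi_n)$. Once edges are allowed, it cannot be omitted. Consider
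$$X_1=\varepsilon_1,\qquad X_2=\varepsilon_2,\qquad X_3=X_1+\varepsilon_3,\qquad X_4=\beta X_1+\varepsilon_4,\qquad 0<\beta\le1, \tag{3.3}$$
where $\varepsilon_1,\varepsilon_3,\varepsilon_4$ are Student $t_3$. Let $\varepsilon_2$ have a density, the same right tail, and $P(\varepsilon_2<-x)=1/\log\log x$ for large $x$. This model satisfies (2.1), and it satisfies (3.1) uniformly in $\beta$.

**Proposition 2.** *Run Step 2 on the true layers of (3.3).*

*(a) If $\beta=1$ and $\lambda=O(n^{-c})$ for some $c>0$, then the false edge $2\to3$ is reported with probability tending to one.*

*(b) For each $c\in(0,1/2)$ there are $\beta=\beta_n$, with $\phi=n^{-c}$ for large $n$, such that with probability tending to one no level gives the true graph.*

# Proofs

## S1 Standard facts

**(F1)** If finitely many independent $Y_l$ satisfy $P(Y_l>x)\sim w_lh(x)x^{-\theta}$ with $w_l>0$, then $P(\sum_lY_l>x)\sim\sum_lP(Y_l>x)$ (Feller, 1971, Section VIII.8).

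**(F2)** $P(\|\widehat F_m-F_m\|_\infty\ge\delta)\le2e^{-2n\delta^2}$ (Massart, 1990).

**(F3)** If $Z$ is a sum of independent $[0,1]$-valued variables, $EZ\le k$ and $0<\delta\le1$, then $P(|Z-EZ|\ge k\delta)\le2e^{-k\delta^2/3}$. This follows from Bernstein's inequality, since $\operatorname{Var}Z\le k$.

**(F4)** If a martingale has $n$ increments, each almost surely at most $u$ in absolute value, then $P(|M_n-M_0|\ge\delta)\le2e^{-\delta^2/(2nu^2)}$ (Azuma, 1967).

## S2 Proof of Theorem 1

(a) For $l\in\mathrm{An}_j$, let $B_l=\{\pi_{jl}\varepsilon_l>x\}$. For every $u>0$, as $x\to\infty$,
$$P(B_l,\,X_j>x)\ge P\{\pi_{jl}\varepsilon_l>(1+u)x\}\,P(X_j-\pi_{jl}\varepsilon_l>-ux)\sim(1+u)^{-\theta}P(B_l).$$
Hence $P(X_j>x\mid B_l)\to1$. The $B_l$ are independent, and $P(X_j>x)\sim\sum_lP(B_l)$ by (F1). So the $B_l$ partition $\{X_j>x\}$, up to events of probability $o(P(X_j>x))$.

Given $B_l$, the variable $U_m$ tends to one in probability if $l\in\mathrm{An}_m$. Otherwise it is independent of $B_l$ and has mean $1/2$. Therefore
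$$1-\Gamma_{jm}=\frac{\sum_{l\in\mathrm{An}_j\setminus\mathrm{An}_m}c_l\pi_{jl}^\theta}{2\sum_{l\in\mathrm{An}_j}c_l\pi_{jl}^\theta}.$$
This lies in $[0,1/2]$ and vanishes exactly when $j\in\mathrm{An}_m$.

(b) Let $m\in\mathcal A_t$, with $S,S'$ as in Step 2. Since $G_{S'}=E(G_S\mid X_{S'})$,
$$D_m(S')-D_m(S)=E\int(G_S-G_{S'})^2\,dF_m\ge0. \tag{S2.1}$$
The set $S$ contains $\mathrm{pa}_m$, and $\varepsilon_m$ is independent of $X_S$. So the conditional law of $X_m$ given $X_S$ is that of $\varepsilon_m$, shifted by $\sum_{l\in\mathrm{pa}_m}\beta_{ml}X_l$.

If $D_m(S)=0$, the conditional law of $U_m$, and hence of $X_m$, would be a point mass. This is impossible because $\varepsilon_m$ is not constant. If $j\notin\mathrm{pa}_m$, then $G_S=G_{S'}$ and $Q_{mj}=0$.

Finally, suppose that $j\in\mathrm{pa}_m$ and $Q_{mj}=0$. By (S2.1), the conditional law of $X_m$ is a function of $X_{S'}$. Different shifts give different laws, so $X_j$ is a function of $X_{S'}$. This cannot happen when the errors have densities, since $X_S$ then has a joint density. ■

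## S3 Proof of Theorem 2

Fix $j\ne m$ and let $J=\{i:U_{ij}>1-k/n\}$. Both $I_j$ and $J$ index the largest values in column $j$, so one contains the other. They therefore differ in exactly $\big||J|-k\big|$ elements, and
$$|\widehat\Gamma_{jm}-\Gamma_{jm}(k/n)|\le\|\widehat F_m-F_m\|_\infty+\Big|\frac{|J|}k-1\Big|+\Big|\frac1k\sum_{i\in J}U_{im}-\Gamma_{jm}(k/n)\Big|.$$
Both $|J|$ and $\sum_{i\in J}U_{im}$ are sums of $n$ independent $[0,1]$-valued variables. Their means are $k$ and $k\Gamma_{jm}(k/n)$. By (F2) and (F3), each of the three terms is below $\eta/8$ except with probability at most $2e^{-k\eta^2/192}$. Adding $a_n$ and summing over pairs gives
$$P\Big(\max_{j\ne m}|\widehat\Gamma_{jm}-\Gamma_{jm}|\ge\eta/2\Big)\le6p^2e^{-k\eta^2/192}. \tag{S3.1}$$
Outside this event, Theorem 1(a) shows that $\widehat\Gamma_{jm}<1-\eta/2$ exactly when $j\notin\mathrm{An}_m$. Each round of Step 1 then selects the unassigned nodes with no unassigned proper ancestor. These are the true layers. ■

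## S4 Proof of Proposition 1

Fix a relevant pair and drop $(m,S)$ from the notation. Regard the $W_i$ as points of $\mathbb R^d$, and let $\Delta_i=\min\{1,\|W_i-W_{N(i)}\|\}$.

Ties have probability zero. Indeed, $X_S$ involves a root error or the auxiliary normal variable, and that variable has no atoms. Given all the other errors, $X_S$ has an atomless law on a line. It therefore gives no mass to any point or sphere.

**Lemma 1.** *Almost surely, each point is the nearest neighbor of at most $3^d-1$ others. Moreover, for measurable $f\ge0$ and $r>0$,*
$$Ef(W_{N(1)})\le(3^d-1)Ef(W_1),\qquad E[\Delta_1\mathbf 1\{\|W_1\|\le r\}]\le(2r+1)n^{-1/d}.$$

**Proof of Lemma 1:** If $N(i)=N(i')=l$ with $i\ne i'$, then $W_iW_{i'}$ is a longest side of the triangle $W_iW_{i'}W_l$. The angle at $W_l$ is thus at least $60^\circ$. So the unit vectors in the directions $W_i-W_l$ with $N(i)=l$, together with the origin, are at mutual distance at least one. The open balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$. Comparing volumes, there are at most $3^d$ such balls. This proves the first claim, and the bound on $Ef(W_{N(1)})$ follows by averaging over $i$.

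The open balls $B(W_i,\Delta_i/2)$ are also disjoint, and those with $\|W_i\|\le r$ lie in $B(0,r+1/2)$. Thus $\sum_i\Delta_i^d\mathbf 1\{\|W_i\|\le r\}\le(2r+1)^d$. Take expectations and apply Jensen's inequality. ■

**Proof of Proposition 1:** (a) Replace row $i$ by an independent copy, and call the resulting statistic $\widetilde D^{(i)}$. A summand with index $l\ne i$ changes only if $N(l)=i$ before or after the replacement. By Lemma 1, $|\widetilde D-\widetilde D^{(i)}|\le2\cdot3^d/n$ almost surely.

The increments of the Doob martingale of $\widetilde D$ are $E(\widetilde D-\widetilde D^{(i)}\mid\text{rows }1,\dots,i)$, so they obey the same bound. By (F4),
$$P(|\widetilde D-E\widetilde D|\ge\delta)\le2\exp\{-n\delta^2/(8\cdot9^d)\}.$$
Since $|\widehat D-\widetilde D|\le2\|\widehat F_m-F_m\|_\infty$, the claim follows from (F2).

(b) We have $(U_{1m}-U_{N(1),m})_+=\int\mathbf 1\{X_{N(1),m}\le y<X_{1m}\}\,dF_m(y)$. Conditioning on $W_1,\dots,W_n$ gives
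$$E\widetilde D-D=\int E\big[\{G(y\mid W_{N(1)})-G(y\mid W_1)\}\{1-G(y\mid W_1)\}\big]\,dF_m(y). \tag{S4.1}$$
Fix $y$ and put $g=G(y\mid\cdot)$. For any bounded Lipschitz function $g_0$, Lemma 1 gives
$$E|g(W_{N(1)})-g(W_1)|\le3^dE|g(W_1)-g_0(W_1)|+C(g_0)\,E\Delta_1.$$
The first term can be made arbitrarily small, because bounded Lipschitz functions are dense in $L^1$ of the law of $W_1$. The second tends to zero, because $E\Delta_1\le P(\|W_1\|>r)+(2r+1)n^{-1/d}$ for every $r$. By dominated convergence, (S4.1) tends to zero. There are finitely many relevant pairs, so $b_n\to0$.

(c) Let $r\ge1$. On $\{\|W_1\|\le r\}$ we have $|g(W_{N(1)})-g(W_1)|\le Cr^\nu\Delta_1$. This follows from (3.1) when $\Delta_1<1$, and from $0\le g\le1$ otherwise. By (S4.1) and Lemma 1,
$$b_n\le Kr^{-\kappa}+3Cr^{\nu+1}n^{-1/d}.$$
Take $r=n^{1/\{d(\kappa+\nu+1)\}}$. ■

## S5 Proofs of Theorems 3 and 4

**Proof of Theorem 3:** Apply Theorem 2, and apply Proposition 1(a) to every relevant pair with $\delta=\zeta\lambda/20\ge b_n$. Outside an event of at most the stated probability, the layers are correct, and every relevant pair satisfies
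$$|\widehat D_m(S)-D_m(S)|\le4\delta\le\zeta/2.$$
Consider one test. Write $D=D_m(S)$ and $D'=D_m(S')$, so that $\zeta\le D\le D'$ by (S2.1). Then $\widehat D'\ge\zeta/2$, and
$$|\widehat Q_{mj}-Q_{mj}|=\frac{|D\widehat D'-\widehat DD'|}{D'\widehat D'}\le\frac{4\delta(D+D')}{D'\widehat D'}\le\frac{16\delta}\zeta=\frac45\lambda.$$
Since $0\le\widehat q\le1$, and $0\le\widehat o\le3^d-2$ by Lemma 1, we have $4/5\le\widehat\sigma^2\le2\cdot3^d$.

If $j\notin\mathrm{pa}_m$, then $|\widehat Q_{mj}|\le4\lambda/5\le\lambda\widehat\sigma^2$, and no edge is reported. If $j\in\mathrm{pa}_m$, then $\widehat Q_{mj}\ge(3^{d+1}-4/5)\lambda>\lambda\widehat\sigma^2$, and the edge is reported. Every parent lies in an earlier layer, so $\widehat{\mathcal G}=\mathcal G$. ■

**Proof of Theorem 4:** (a) The conditions of Theorem 3 hold for large $n$, and both terms of its bound tend to zero.

(b) Theorem 1 gives $a_n\to0$ and $\zeta>0$, and Proposition 1(b) gives $b_n\to0$. Apply (a) with $\phi_n=3^{d+1}\lambda$. One admissible choice is $\lambda=(b_n+n^{-1/2})^{1/2}$. Every admissible choice has $\sqrt n\lambda\to\infty$, so $\alpha\to0$.

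(c) Since $U_m$ is uniform, $P(1-U_m\le v\mid U_j>1-s)\le v/s$. For an edge $j\to m$, this gives
$$\Gamma_{jm}-\Gamma_{jm}(s)=E(1-U_m\mid U_j>1-s)\ge\int_0^s(1-v/s)\,dv=s/2.$$
This contradicts (3.2), and also its consequence (S4.19) in ZKZW. Hence there are no edges, every $\Gamma_{jm}$ equals $1/2$, and $a_n=0$.

By (S3.1) with $\eta=1/2$, all $\widehat\Gamma_{jm}$ are below $3/4\le1-\epsilon_0$, except with probability at most $6p^2e^{-k/768}$. On that event Step 1 returns a single layer, and $\widehat{\mathcal G}=\mathcal G$. The exceptional probability tends to zero, because $p=O(\sqrt n)$ and $k\asymp n^\gamma$. ■

## S6 Proof of Proposition 2

(a) Let $S=\{1,2\}$, $w_n=1/\log\log n$, and $D=D_3(S)=D_3(\{1\})$. By independence $D_3(\{2\})=1/6$, so Theorem 1(b) gives $0<D<1/6$. By (S4.1),
$$E\widetilde D_3(S)-D=E\psi(X_{11},X_{N(1),1}),\qquad \psi(x,x')=\int\{G(y\mid x')-G(y\mid x)\}\{1-G(y\mid x)\}\,dF_3(y),$$
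where $G(y\mid x)=P(\varepsilon_3\le y-x)$. We have $|\psi(x,x')|\le C\min\{1,|x-x'|\}$. At two independent copies of $X_1$, the mean of $\psi$ is $1/6-D$.

By Lemma 1, the event $\{\|W_1\|\le n^{1/4}\}$ contributes $O(n^{-1/4})$ to this expectation. Its complement contains $H=\{X_{12}<-n^4\}$, and both have probability $(1+o(1))w_n$. Up to $o(w_n)$, therefore, only $H$ contributes.

Let $N'$ be the nearest neighbor of row 1 in the second coordinate alone. Each of the following events has probability $O(1/n)$:

1. $\max_i|X_{i1}|>n$.
2. $X_{12}$ is the largest of the $X_{i2}$ that lie below $-n^4$.
3. For some distinct $i,l\ne1$, both $X_{i2}<-n^4$ and $\big||X_{i2}-X_{12}|-|X_{l2}-X_{12}|\big|\le2n$.

The first bound follows from the $t_3$ tail, and the second from symmetry. For the third, there are at most $n^2$ pairs. Given the other rows, $X_{i2}$ must fall in a set of length at most $8n$, on which its density is at most $n^{-4}$.

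On $H$ and outside these events, $X_{N',2}<-n^4$, and every $l\notin\{1,N'\}$ satisfies
$$\|W_l-W_1\|\ge|X_{l2}-X_{12}|>|X_{N',2}-X_{12}|+2n\ge\|W_{N'}-W_1\|.$$
Thus $N(1)=N'$. Since $(H,N')$ is independent of the first column,
$$E\widetilde D_3(S)-D=(1/6-D)w_n+o(w_n).$$
The bound of Proposition 1(c), applied to the single pair $(3,\{1\})$, gives $E\widetilde D_3(\{1\})-D=o(w_n)$. By Proposition 1(a), the random errors are $O_P(n^{-1/2})$. Hence
$$\widehat Q_{32}/w_n\xrightarrow{\ P\ }1-\frac1{6D}<0. \tag{S6.1}$$
Since $\lambda\widehat\sigma^2\le18\lambda=o(w_n)$, the edge $2\to3$ is reported with probability tending to one.

(b) The coefficient $Q_{41}=1-6D_4(S)$ is continuous in $\beta$, by dominated convergence. It is zero at $\beta=0$ and positive at $\beta=1$. For large $n$ we may thus choose $\beta_n$ with $Q_{41}=n^{-c}$. Then $\phi=n^{-c}$, because $Q_{31}$ is a positive constant.

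By (S2.1), $E\int\{G_S(y\mid W_1)-F_4(y)\}^2dF_4(y)=n^{-c}/6$, where $G_S$ now refers to node 4. By (S4.1), Lemma 1 and the Cauchy–Schwarz inequality,
$$|E\widetilde D_4(S)-D_4(S)|\le9\,E\int|G_S(y\mid W_1)-F_4(y)|\,dF_4(y)=O(n^{-c/2}).$$
The pair $(4,\{2\})$ has no bias. Hence $\widehat Q_{41}=O_P(n^{-c/2})=o_P(w_n)$.

The limit (S6.1) does not involve $\beta$, and every $\widehat\sigma^2$ lies in $[4/5,18]$. So, with probability tending to one, any level that reports the true edge $1\to4$ also reports the false edge $2\to3$. ■
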